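# The Price of Meta-Learning in Structured Bandits: An Oracle Inequality and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study combinatorial semi-bandits with $N$ items, actions of size at most $K$, and item means that follow a linear mixed model with an unknown coefficient $\gamma\in\mathbb R^d$. Wan, Ge and Song (2022) bound the Bayes regret of meta Thompson sampling by a price $\tilde O(K\sqrt{Td})$ for not knowing $\gamma$, plus a worst-case *bound* for an oracle that knows it. We strengthen both terms. Given any policy that knows $\gamma$, we construct one that does not, with Bayes regret at most $1+\varepsilon$ times the *actual* regret of the given policy plus $\tilde O(K^5(d+K^2)/\varepsilon^2)$. This price is polylogarithmic in both $N$ and $T$, on every action set. A lower bound shows that the rate $d/\varepsilon^2$ is optimal. With leading constant exactly one and fixed $K\ge2$, the worst-case price is $\tilde\Theta(d^{1/3}T^{2/3})$.

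## 1 Introduction

When a bandit problem has very many items, a learner must use item features to decide which ones deserve exploration. Wan, Ge and Song (2022) do this through a hierarchical model, in which a shared parameter $\gamma$ turns the features of each item into a prior for its mean. Their algorithm, MTSS, is Thompson sampling (TS) in that model. Their benchmark, oracle-TS, is told $\gamma$. For semi-bandits, their Theorem 2 gives

$$BR(T)\le\underbrace{\tilde O(K\sqrt{Td})}_{\text{price of not knowing }\gamma}+\underbrace{\tilde O(\sqrt{NKT})}_{\text{bound for oracle-TS}}.\tag{1}$$

The aim of such a result is to show that the learner nearly matches the oracle. However, (1) does not compare their regrets. Its second term is also the rate of algorithms that ignore the features (Kveton et al., 2015), and the oracle may do far better on a given instance. This paper compares the regrets themselves.

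**Contribution.** First, we prove an oracle inequality (Theorem 1). A calibrated variant of MTSS replaces the second term of (1) by $1+\varepsilon$ times the true regret of oracle-TS, and the first by a term polylogarithmic in $N$ and $T$. The same construction competes with any other policy that knows $\gamma$, including the Bayes-optimal one.

Second, we show that the dependence on $d$ and $\varepsilon$ is optimal up to logarithms (Theorem 2). In particular, no algorithm is always within $\tilde O(K\sqrt{Td})$ of the best oracle. The correct rate for that comparison is $d^{1/3}T^{2/3}$.

Finally, for unmodified MTSS and the weaker type of comparison in (1), a short argument lowers the price from $\tilde O(K\sqrt{Td})$ to $\tilde O(Kd)$ (Theorem 3).

## 2 Setup and Existing Approaches

We use the semi-bandit model of Wan et al. (2022). The action set $\mathcal A$ is any family of subsets of $[N]$ of size at most $K$. Items that lie in no action are discarded. Item $i$ has a known feature $x_i\in\mathbb R^d$ with $\|x_i\|_2\le1$. In round $t$ the learner picks $A_t\in\mathcal A$ and observes $Y_{i,t}$ for each $i\in A_t$, where

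$$\gamma\sim\mathcal N(\mu_\gamma,\Sigma_\gamma),\qquad\theta_i\mid\gamma\sim\mathcal N(x_i^\top\gamma,\sigma_1^2),\qquad Y_{i,t}\mid\theta\sim\mathcal N(\theta_i,\sigma_2^2).\tag{2}$$

All noise terms are independent. The parameters $\mu_\gamma$, $\Sigma_\gamma\succeq0$ and $\sigma_1,\sigma_2>0$ are known. Let $\lambda$ be the largest eigenvalue of $\Sigma_\gamma$, and let $\sigma^2=\sigma_1^2+\sigma_2^2$.

For $\vartheta\in\mathbb R^N$, write $\vartheta(a)=\sum_{i\in a}\vartheta_i$ and $\Delta_\vartheta(a)=\max_{b\in\mathcal A}\vartheta(b)-\vartheta(a)$. The Bayes regret is $BR(T)=\mathbb E\sum_{t\le T}\Delta_\theta(A_t)$.

An *oracle policy* $\pi$ is a possibly randomized policy that receives $\gamma$ before the first round. Its Bayes regret is $BR_\pi(T)$, and $BR^*(T)=\min_\pi BR_\pi(T)$. The notation $\tilde O$ hides logarithms and polynomial factors in $\sigma_1$, $1/\sigma_1$, $\sigma_2$, $\lambda$ and $\|\mu_\gamma\|_2$.

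**Existing approaches.** The usual analyses split either the information gain or the posterior variance into a shared part and an item part (Basu et al., 2021; Hong et al., 2022; Wan et al., 2022; Aouali et al., 2023). This decomposes an upper bound, as in (1).

Sensitivity bounds do compare actual rewards, through the total variation distance between two priors (Simchowitz et al., 2021). In a single problem, that distance need not become small. With $d=1$ and all $x_i=1$, even full knowledge of $\theta$ leaves an error of order $\sigma_1/\sqrt N$ in $\gamma$. The two product priors on $N$ items then remain at constant distance.

## 3 General Framework

### 3.1 Posteriors in the hierarchical model

For a dataset $D$, let $n_D(i)$ and $\bar Y_D(i)$ be the count and sample mean of item $i$. Put $w_D(i)=\sigma_2^2/(\sigma_2^2+n_D(i)\sigma_1^2)$. Given $D$ and $\gamma$, the $\theta_i$ are independent normals with means and variances

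$$m_{D,\gamma}(i)=w_D(i)\,x_i^\top\gamma+(1-w_D(i))\bar Y_D(i),\qquad s_D^2(i)=\sigma_1^2w_D(i).$$

Given $D$ alone, $\gamma$ is normal with some covariance $\Gamma_D$. Each $\theta_i$ is then normal, with a mean $\hat\mu_D(i)$ and variance

$$\hat\sigma_D^2(i)=s_D^2(i)+u_D^2(i),\qquad u_D^2(i)=w_D^2(i)\,x_i^\top\Gamma_Dx_i.\tag{3}$$

Thus $u_D(i)$ measures the uncertainty that knowing $\gamma$ would remove.

### 3.2 Meta-learning with calibrated feedback

Fix $\varepsilon\in(0,1]$ and set

$$\beta=\sqrt{6\log(2NT)},\qquad\eta=\frac{\sigma_1}{\beta},\qquad h=\frac\eta5,\qquad s_*=\frac{h}{2K\beta},$$

$$u_*=\frac{\varepsilon\sigma_1}{2000K^2\beta^4},\qquad n_*=\Big\lceil\frac{\sigma_2^2}{u_*^2}\Big\rceil,\qquad M=150K\lceil\beta^2\rceil.$$

The algorithm runs $\pi$ on synthetic feedback. It keeps three datasets: all real observations $H$, a subset $R$ of *relayed* real observations, and the synthetic observations $\tilde D$.

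An item is *screened* if $s_{\tilde D}(i)\le s_*$, and *settled* if $n_H(i)\ge n_*$. An action is screened, or settled, if all of its items are.

**Algorithm 1: C-MTSS($\pi$).** Ties are broken by a fixed rule. The algorithm stops after $T$ real rounds.

*Warm-up.* While some item has $u_H(i)>u_*$, play an action containing it. Call the resulting data $D_0$, and set $R=\tilde D=D_0$. Draw $\tilde\gamma$ from the posterior of $\gamma$ given $D_0$. Start $\pi$ with input $\tilde\gamma$ and an empty history. Write $\tilde\mu(i)=m_{\tilde D,\tilde\gamma}(i)$.

*For steps $t=1,\dots,T$:*

1. **Audit.** If a screened action exists, let $v$ be the maximum of $\tilde\mu(a)$ over screened actions, and call $\lfloor v/h\rfloor$ the current *level*. Repeat the following while this level has had fewer than $M$ audits and some screened, unsettled action $b$ has $\tilde\mu(b)\ge v-2h$: play $b$ for $n_*$ rounds, and count this as one audit at this level.

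2. **Play.** Obtain the next action $\tilde A_t$ of $\pi$. If some $i\in\tilde A_t$ has $n_{\tilde D}(i)<n_*$, play $\tilde A_t$ (a *relay step*). Otherwise play the settled action that maximizes $\sum_{i\in a}(\hat\mu_H(i)+\beta\hat\sigma_H(i))$ (an *optimistic step*).

3. **Calibrate.** Process the items $i\in\tilde A_t$ one at a time. If $n_{\tilde D}(i)<n_*$, take the real observation $Y$ just received, compute
$$\xi=\frac{Y-\hat\mu_R(i)}{\sqrt{\hat\sigma_R^2(i)+\sigma_2^2}},$$
and then add $Y$ to $R$. Otherwise draw a fresh $\xi\sim\mathcal N(0,1)$. In both cases, report
$$\tilde Y=\tilde\mu(i)+\sqrt{s_{\tilde D}^2(i)+\sigma_2^2}\;\xi$$
to $\pi$ and add it to $\tilde D$.

We always have $n_H(i)\ge\min\{n_{\tilde D}(i),n_*\}$. In an optimistic step, $\tilde A_t$ is therefore settled, so the maximizer exists.

With $\pi$ equal to oracle-TS, the algorithm builds on the offline-training schedule of Wan et al., which also holds a draw $\tilde\gamma$ fixed. Calibration makes $\pi$ face an exactly well-specified problem whose item means are uniformly close to the real ones. A small discrepancy could still cause linear regret at a near-tie. The audits and optimistic steps remove this loss.

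**Remark 1.** There are at most $N$ audits, since each settles a new item. Each audit test takes at most $N+1$ linear maximizations over $\mathcal A$, using large weights to force or exclude items. The algorithm thus runs in polynomial time, given $\pi$ and the optimization routine that MTSS already uses.

## 4 Theory

Let $\bar\Delta=2K\big(\|\mu_\gamma\|_2+\beta\sqrt{\lambda+\sigma_1^2}\big)$. The mutual information between $\gamma$ and $\theta$ is

$$\mathcal I=\frac12\log\det\Big(I_d+\sigma_1^{-2}\sum_i\Sigma_\gamma^{1/2}x_ix_i^\top\Sigma_\gamma^{1/2}\Big)\le\frac d2\log\Big(1+\frac{N\lambda}{d\sigma_1^2}\Big).$$

**Theorem 1 (Oracle inequality).** *There is an absolute constant $C$ such that, for every instance of (2), every $T$, every oracle policy $\pi$ and every $\varepsilon\in(0,1]$, C-MTSS($\pi$) satisfies*

$$BR(T)\le\underbrace{\Lambda/\varepsilon^2}_{\text{price of not knowing }\gamma}+\;(1+\varepsilon)\underbrace{BR_\pi(T)}_{\text{actual oracle regret}},$$

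*where*

$$\Lambda=C\,\frac{K^4\beta^8\sigma^2}{\sigma_1^2}\,\bar\Delta\Big(\mathcal I+\frac{K\beta^3\bar\Delta}{\sigma_1}\Big)=\tilde O\big(K^5(d+K^2)\big).$$

Taking $\varepsilon=\min\{1,(\Lambda/BR_\pi(T))^{1/3}\}$ gives

$$BR(T)\le BR_\pi(T)+2\Lambda^{1/3}BR_\pi(T)^{2/3}+2\Lambda.\tag{4}$$

The learner therefore has at most $1+o(1)$ times the regret of the oracle whenever $BR_\pi(T)/\Lambda\to\infty$.

The oracle that always plays the action with the largest conditional mean given $\gamma$ shows that $BR^*(T)\le2KT\sigma_1\sqrt{2\log(2N)}$. For fixed $K$ and $d\le T$, inequality (4) with the optimal $\pi$ then yields

$$BR(T)\le BR^*(T)+\tilde O(d^{1/3}T^{2/3}).$$

The next theorem matches both this rate and the rate $d/\varepsilon^2$.

**Theorem 2 (Lower bound).** *There is an absolute constant $T_0$ with the following property. For all $T\ge T_0$ and $2\le d\le T$, there is an instance with $K=2$, $N\le3T^3$, feature dimension $d+1$, $\sigma_1=1$, $0<\sigma_2\le1$, $\lambda\le1$ and $\|\mu_\gamma\|_2=2\sqrt{2\log T}$, on which every policy that is not told $\gamma$ has*

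$$BR(T)\ge BR^*(T)+\frac{d^{1/3}T^{2/3}}{\log^{28}T}.$$

*On the same instance, with $\varepsilon=(d/T)^{1/3}/\log^{29}T$, every such policy has*

$$BR(T)\ge(1+\varepsilon)BR^*(T)+\frac{d}{2\varepsilon^2\log^{86}T}.$$

In this instance the learner must start searching within a group of items before it can cheaply learn which group is best. A successful search then ties it to that group.

Our last result concerns the original algorithm. MTSS samples $\theta$ from its posterior in every round and plays the best action for the sample.

**Theorem 3 (Unmodified MTSS).** *Under (2), MTSS satisfies*

$$BR(T)\le\underbrace{\frac{2\beta\sigma^2(\sigma^2+K\lambda)}{\sigma_1^3}\,\mathcal I+\sqrt{\lambda+\sigma_1^2}}_{\tilde O(Kd)}+\underbrace{\beta\min\{\sigma_1KT,\;2\sigma\sqrt{NKT}\}}_{\text{bound for oracle-TS}}.$$

## 5 Related Work

**Hierarchical and correlated bandits.** The closest work is Wan et al. (2022). Related two-part bounds appear in Basu et al. (2021), Hong et al. (2022) and Aouali et al. (2023). Kakaria et al. (2026) prove one for semi-bandits whose prior covariance is low rank plus a multiple of the identity. Zhu et al. (2026) show that, in linear-Gaussian bandits, the cost of a diffuse prior is additive to the minimax rate. None of these bounds involves the actual regret of an oracle. Theorem 3 combines the variance decomposition used by Hong et al. with the confidence-bound analysis of Russo and Van Roy (2014) and the determinant argument of Abbasi-Yadkori et al. (2011).

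**Meta bandits.** Bastani et al. (2019), Kveton et al. (2021) and Simchowitz et al. (2021) do compare with an algorithm that knows the prior. They learn that prior across many independent tasks, and their comparators are TS or related sampling rules. Theorem 1 concerns one task and allows any comparator. We know of no earlier inequality of this kind with a price polylogarithmic in the number of items.

**Couplings and isolation.** Driving two Gaussian processes with common innovations is the Knothe–Rosenblatt coupling of adapted transport; see Gunasingam and Wong (2024). Lemma 2 bounds its error under adaptive queries. Lemma 3 uses the threshold idea behind the isolation lemma (Mulmuley et al., 1987) and its extensions in smoothed analysis (Beier and Vöcking, 2004; Röglin and Teng, 2009). We replace the union bound over items by a branching count, which leaves only a logarithmic dependence on $N$. Our count of optimistic steps is standard (Chen et al., 2013). Integrating gap-dependent bounds against a prior follows Lai (1987) and Atsidakou et al. (2023).

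## 6 Discussion

For fixed $K$ and $\varepsilon$, a learner can come within a factor $1+\varepsilon$ of any policy that knows the generalization model, at an additive cost of $\tilde O(d)$.

The results have several limits. Theorem 1 needs the calibrated algorithm, and we do not know whether unmodified MTSS satisfies it against oracle-TS. The powers of $K$ and of the logarithms are not optimized, so its price falls below $K\sqrt{Td}$ only for long horizons. Unlike (1), it depends on $1/\sigma_1$ and $\|\mu_\gamma\|_2$. Theorem 2 uses small observation noise and concerns the best oracle, so a smaller price may be possible against oracle-TS. Cascading and MNL bandits are not covered.

## Appendix A. Preliminary and Definitions

Throughout, $Z$ is a standard normal with density $\phi$, and $c,C$ are positive absolute constants. Note that $\beta\ge2$ and $\mathbb P(|Z|>\beta)\le2e^{-\beta^2/2}=2(2NT)^{-3}$. The optimal action $A^*$ for $\theta$ is almost surely unique.

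We use standard Gaussian conditioning formulas. They remain valid under adaptive sampling and at bounded stopping times. All posterior variances depend on the data only through the counts, and they decrease as the counts grow. Comparison with the sample mean gives

$$s_D^2(i)\le\hat\sigma_D^2(i)\le\sigma_2^2/n_D(i).\tag{5}$$

Moreover, $\Gamma_D=\Sigma_\gamma^{1/2}V_D^{-1}\Sigma_\gamma^{1/2}$, where

$$V_D=I_d+\sum_i\frac{n_D(i)}{\sigma_2^2+n_D(i)\sigma_1^2}\,\Sigma_\gamma^{1/2}x_ix_i^\top\Sigma_\gamma^{1/2},\qquad\text{so that}\quad\log\det V_D\le2\mathcal I.\tag{6}$$

One more observation of item $i$ raises its coefficient in (6) by $w_D^2(i)/(\sigma_2^2+\sigma_1^2w_D(i))\ge w_D^2(i)/\sigma^2$.

## Appendix B. Main Proof

### B.1 Proof for Theorem 1

**Roadmap.** *Lemma 1 bounds the length of the warm-up. Lemma 2 produces a vector $\tilde\theta$, close to $\theta$, on which $\pi$ has expected regret exactly $BR_\pi(T)$. For actions with large gaps, the difference between the two vectors is a small relative error. Lemma 3 shows that actions with small gaps involve few items, so they are cheap to resolve. The remaining loss arises when $A^*$ is unscreened, and Lemma 4 charges it to the regret of $\pi$.*

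For the analysis, let the algorithm complete its warm-up and all $T$ steps, even if this takes more than $T$ real rounds. This can only increase the regret. The lemmas are proved in Appendix C.

**Lemma 1.** *The warm-up lasts at most $4\sigma^2\mathcal I/u_*^2$ rounds.*

**Lemma 2 (Coupling).** *On an enlarged probability space, there is a random vector $\tilde\theta$ such that:*

*(a) $\mathbb E\sum_{t\le T}\Delta_{\tilde\theta}(\tilde A_t)=BR_\pi(T)$.*

*(b) Given $D_0$, $\tilde\gamma$, the random seed of $\pi$ and the synthetic history so far, the $\tilde\theta_i$ are independent with laws $\mathcal N(\tilde\mu(i),s_{\tilde D}^2(i))$.*

*(c) $\mathbb P(\|\theta-\tilde\theta\|_\infty>4\beta u_*)\le8Ne^{-\beta^2/2}$.*

**Lemma 3 (Isolation).** *Let $E$ be the event that $|\theta_i-x_i^\top\gamma|\le\beta\sigma_1$ for all $i$. Let $S$ be the union of all actions with $\Delta_\theta(a)\le\eta$. Then:*

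*(a) For $0<x\le\eta$, $\;\mathbb P(E\text{ and }\Delta_\theta(a)\le x\text{ for some }a\ne A^*)\le25K\beta x/\sigma_1$.*

*(b) $\mathbb P(E\text{ and }|S|\ge M)\le e^{-\beta^2}$.*

**Lemma 4 (Uncertain competitors).** *Let $\vartheta$ have independent coordinates $\mathcal N(m_i,s_i^2)$ with $s_i>0$, and let $r=s_*/\beta$. Fix an action $a$ with $s_i\le s_*$ for all $i\in a$. Let $\mathcal B$ be the set of actions that contain an item with $s_i>s_*$. Let $F$ be the event that $|\vartheta_i-m_i|\le\beta s_i$ for all $i$, and $\vartheta(b)\ge\vartheta(a)-r/2$ for some $b\in\mathcal B$. Then $\mathbb P(F)\le8\,\mathbb E[\Delta_\vartheta(a)]/r$.*

*Proof of Theorem 1.* Put

$$r=\frac{s_*}{\beta}=\frac{\sigma_1}{10K\beta^3},\qquad\rho=4K\beta u_*=\frac{\varepsilon r}{50}.$$

Then $\rho\le h/2$, $12\rho\le\varepsilon\eta$ and $u_*\le s_*$.

Let $G$ be the event on which all of the following hold:

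- $E$ occurs and $|S|<M$.
- $|\theta_i-x_i^\top\mu_\gamma|\le\beta\sqrt{\lambda+\sigma_1^2}$ for all $i$.
- $\|\theta-\tilde\theta\|_\infty\le4\beta u_*$.
- Just before line 2 of every step, $|\theta_i-\hat\mu_H(i)|\le\beta\hat\sigma_H(i)$ and $|\tilde\theta_i-\tilde\mu(i)|\le\beta s_{\tilde D}(i)$ for all $i$.

Lemmas 2 and 3 and a union bound give $\mathbb P(G^c)\le3/T^2$. The regret of the first $T$ real rounds is at most $2KT\|\theta\|_\infty$. By Cauchy–Schwarz, its expectation on $G^c$ is at most $C\bar\Delta$.

From now on we work on $G$. Every gap is at most $\bar\Delta$, and $|\theta(a)-\tilde\theta(a)|\le\rho$ for every action $a$. Audits do not change $\tilde D$. Hence, during lines 1 and 2, every screened action $b$ satisfies

$$|\tilde\mu(b)-\theta(b)|\le K\beta s_*+\rho\le h.\tag{7}$$

**Warm-up and audits.** By (7), $v$ stays in an interval of length $\bar\Delta+2h$. So at most $\bar\Delta/h+4\le5\bar\Delta/h$ levels occur. With Lemma 1, the warm-up and the audits together cost at most

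$$\bar\Delta\Big(\frac{4\sigma^2\mathcal I}{u_*^2}+\frac{5\bar\Delta}{h}Mn_*\Big).\tag{8}$$

**If $A^*$ is screened at a step, it is settled after line 1 of that step.** By (7), $|v-\theta(A^*)|\le h$ and $\tilde\mu(A^*)\ge v-2h$. Consider any audit made so far at the current level, on an action $b$ and with maximum $v'$. Since $v'>v-h$,

$$\theta(b)\ge v'-3h\ge v-4h\ge\theta(A^*)-5h=\theta(A^*)-\eta.$$

Thus $b\subseteq S$. Each audit settles a new item, so this level has had at most $|S|<M$ audits. The loop therefore cannot end while $A^*$ is unsettled.

**The plays in line 2.** Let $a_t$ be the action played in line 2 of step $t$. Write $\Delta_t=\Delta_\theta(a_t)$ and $\tilde\Delta_t=\Delta_{\tilde\theta}(\tilde A_t)$. In an optimistic step, the confidence bounds and (5) give, for every settled action $b$,

$$\theta(b)-\theta(a_t)\le2\beta\sum_{i\in a_t}\frac{\sigma_2}{\sqrt{n_H(i)}}\le2K\beta u_*\le\rho.\tag{9}$$

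This applies to $b=\tilde A_t$. Since $\Delta_\theta(\tilde A_t)\le\tilde\Delta_t+2\rho$, both kinds of step satisfy

$$\Delta_t\le\tilde\Delta_t+3\rho.\tag{10}$$

We distinguish four cases.

*Case 1: $\Delta_t>\eta$.* By (10), $\tilde\Delta_t\ge\eta/2$. Hence $3\rho\le\varepsilon\eta/4\le\varepsilon\tilde\Delta_t/2$, and $\Delta_t\le(1+\varepsilon/2)\tilde\Delta_t$.

*Case 2: a relay step with $\Delta_t\le\eta$.* Here $\tilde A_t\subseteq S$, and the step increases a synthetic count that was below $n_*$. There are at most $Mn_*$ such steps. They cost at most $Mn_*\eta$ in total.

*Case 3: an optimistic step with $\Delta_t\le\eta$ and $A^*$ screened.* Now $A^*$ is settled, so (9) applies to $b=A^*$. Suppose $\Delta_t\in(x/2,x]$ with $x\le\eta$. Then some $i\in a_t\subseteq S$ has

$$1\le n_H(i)<16K^2\beta^2\sigma_2^2/x^2,$$

and this count increases. Such steps therefore cost at most $16MK^2\beta^2\sigma_2^2/x$ in total. They occur only on the event in Lemma 3(a), so their expected cost is at most $400MK^3\beta^3\sigma_2^2/\sigma_1$.

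Sum over $x=2^{-k}\eta$ with $0\le k\le\lceil\log_2T\rceil$, which is at most $\beta^2$ values. The remaining gaps are at most $\eta/T$. The expected cost of Case 3 is thus at most $400MK^3\beta^5\sigma_2^2/\sigma_1+\eta$.

*Case 4: an optimistic step with $\Delta_t\le\eta$ and $A^*$ unscreened.* The action $\tilde A_t$ is screened, by (5) and $u_*\le s_*$. Also,

$$\tilde\theta(A^*)\ge\tilde\theta(\tilde A_t)-2\rho\ge\tilde\theta(\tilde A_t)-r/2.$$

So the event of Lemma 4 occurs, for $a=\tilde A_t$ and the conditional law in Lemma 2(b). Call this event $F_t$. Applying Lemma 4 conditionally and averaging gives

$$3\rho\,\mathbb P(F_t)\le\frac{24\rho}{r}\,\mathbb E\tilde\Delta_t\le\frac\varepsilon2\,\mathbb E\tilde\Delta_t.$$

**Conclusion.** In Cases 1 and 4 we have $\Delta_t\le(1+\varepsilon/2)\tilde\Delta_t+3\rho\mathbf 1_{F_t}$. By Lemma 2(a), these cases cost at most $(1+\varepsilon)BR_\pi(T)$ in expectation.

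Finally, $n_*\le\sigma^2/u_*^2$, $M\le300K\beta^2$ and $\bar\Delta\ge\sigma_1\ge\eta$. So (8), Cases 2 and 3, and the contribution of $G^c$ sum to at most

$$C\,\frac{\sigma^2}{u_*^2}\,\bar\Delta\Big(\mathcal I+\frac{K\beta^3\bar\Delta}{\sigma_1}\Big).$$

Substituting the value of $u_*$ gives $\Lambda/\varepsilon^2$. ∎

### B.2 Proof for Theorem 2

**Roadmap.** *We compare an arbitrary learner with several oracles that modify its behavior. A nearly optimal learner must find a promising item early, having observed little about $\gamma$. That item is then often in the wrong group. With probability at least an inverse polylogarithm, it is also too good to abandon.*

All asymptotics are for $T\to\infty$, uniformly in $2\le d\le T$. Put

$$Q=\sqrt{2\log T},\qquad\alpha=\frac{\log Q}{Q},\qquad\omega=(d/T)^{1/3}Q^{-3}.$$

**The instance.** There is a reserve item $0$, and there are $d$ groups of $T$ *parents* each. Every parent has its own $T$ *children*. The actions are $\{0\}$, any single parent, and any parent together with one of its children.

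Let $\gamma_0=2Q$ be deterministic. For $g\in[d]$, let $\gamma_g=2\nu_g$, with independent $\nu_g\sim\mathcal N(0,\omega^2)$. Take $\sigma_1=1$ and the following features.

| Item | Feature | Law of $\theta_i$ given $\gamma$ |
|---|---|---|
| reserve | $(1-\frac1{2Q})e_0$ | $\mathcal N(2Q-1,1)$ |
| parent | $0$ | $\mathcal N(0,1)$ |
| child in group $g$ | $\frac12e_g-\frac1{2Q}e_0$ | $\mathcal N(\nu_g-1,1)$ |

Let $W=\{\|\nu\|_\infty\le Q^2\omega\}$. Then $\mathbb P(W^c)\le T^{-10}$, and $\|\nu\|_\infty\le1/Q=o(\alpha)$ on $W$. By Cauchy–Schwarz, $W^c$ contributes negligibly to the expectations below.

For each fixed real $k$, Mills' ratio gives

$$\mathbb P(Z>Q-k\alpha)\sim\frac{Q^{k-1}}{\sqrt{2\pi}\,T},\qquad\mathbb E(Z-Q+1/Q)_+=O\Big(\frac1{TQ^2}\Big).\tag{11}$$

Let $T_1=\lceil T/Q^2\rceil$, and note that $T_1Q=o(T\alpha)$. By (11), the maximum of $T_1$ independent standard normals is below $Q-4\alpha$ with probability at most $e^{-cQ}$. Hence

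$$\mathbb E\max_{k\le T_1}Z_k\ge Q-4\alpha-o(\alpha).\tag{12}$$

In Steps 1–4 we take $\sigma_2=0$. We also fix $\theta_0=\ell$, known to all policies, with

$$2Q-1-41\alpha\le\ell\le2Q-1-40\alpha.\tag{13}$$

Fix a learner that is not told $\gamma$. Let $L$ be the expected total reward of the best oracle minus that of the learner. We will show that

$$L\ge c\,d^{1/3}T^{2/3}Q^{-54}.\tag{14}$$

We may assume $L\le d^{1/3}T^{2/3}/Q$, so that $L=o(T\alpha)$.

Call a parent *promising* if its value exceeds $Q-42\alpha$. Let $\tau$ be the first round in which the learner plays a promising parent, with $\tau=\infty$ if there is none. Denote that parent by $\hat\imath$ and its group by $\hat g$. Let $n$ be the number of distinct children played in rounds $t\le\min\{\tau,T\}$.

**Step 1: $\mathbb En\le2L+1$.** Consider an oracle that imitates the learner, with the following change on $W$. Suppose the learner requests a pair $\{i,j\}$ with a new child $j$, in a round $t\le\tau$. This condition is known before round $t$. The oracle plays $\{i\}$ and simulates $\theta_j$ from its law given $\gamma$. Whenever that pair is requested again, the oracle plays $\{0\}$.

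The simulated learner has the correct law. For each such child, the oracle gains at least

$$-\theta_j-T(\theta_i+\theta_j-\ell)_+.$$

Given the past and $\gamma$, the first term has mean at least $1-1/Q$. If $i$ was played earlier, it is not promising, and $\theta_i+\theta_j-\ell$ is stochastically dominated by $Z-Q$. If $i$ is new, the same quantity is dominated by $\sqrt2Z-2Q+42\alpha\le\sqrt2(Z-Q)$.

By (11), the conditional expected gain is at least $1/2$ in both cases. Hence $L\ge\mathbb E[n\mathbf 1_W]/2$, which proves the claim.

**Step 2: a promising parent is found early.** Define the *overshoot* as the sum of $(\theta_i-Q)_+$ over distinct parents played, plus the sum of $(\theta_j-Q+1)_+$ over distinct children played. By (11), its expectation is $O(Q^{-2})=o(\alpha)$. On $W$, the same bound holds conditionally for the overshoot added after any stopping time.

Every reward is at most $2Q-1$ plus the overshoot. Before round $\tau$, it is at most $2Q-1-40\alpha$ plus the overshoot. So the learner earns at most

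$$T(2Q-1)-20T\alpha\,\mathbb P(\tau>T/2)+o(T\alpha).$$

Another policy tries $T_1$ parents in one group, then $T_1$ children of the best of them, and then repeats the best pair. By (12), it earns at least $T(2Q-1)-8T\alpha-o(T\alpha)$. Therefore $\mathbb P(\tau>T/2)\le2/5+o(1)$.

Let $B$ be the event that $\tau\le T/2$ and that no child played up to round $\tau$ has value above $Q-1$. Since $T\,\mathbb P(Z>Q-1/Q)=o(1)$, we have $\mathbb P(B)\ge1/2$.

**Step 3: its group is often wrong.** On $B$, let $\chi=\max_g\nu_g-\nu_{\hat g}$. Choose $q$ with $\mathbb P(\nu_1>q)=1/(4d)$. Then $\omega\le q\le2Q\omega$.

Fix $y\in[q,q+\omega]$. Let $P_g$ be the joint law of $(\nu_{g'})_{g'\ne g}$, the learner's seed and the history through round $\min\{\tau,T\}$. Let $P_{g,y}$ be the same law conditioned on $\nu_g=y$. Let $n_g$ be the part of $n$ that comes from group $g$.

Only new children in group $g$ have laws that depend on $\nu_g$. Convexity and the chain rule therefore give $\mathrm{KL}(P_g\|P_{g,y})\le\frac12\mathbb E[n_g(\nu_g-y)^2]$. On $W$ we have $|\nu_g-y|\le2Q^2\omega$. By Step 1,

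$$\frac1d\sum_g\mathrm{KL}(P_g\|P_{g,y})\le\frac{2Q^4\omega^2(2L+1)}{d}+o(1)=o(1).$$

Let $B_g=B\cap\{\hat g\ne g\}\cap\{\max_{g'\ne g}\nu_{g'}\le q\}$. Then

$$\sum_g\mathbb P(B_g)\ge(d-1)\,\mathbb P\big(B,\ \max_g\nu_g\le q\big)\ge\frac{d-1}{4}\ge\frac d8.$$

Pinsker's and Jensen's inequalities now give $\sum_g\mathbb P(B_g\mid\nu_g=y)\ge d/10$.

The events $B_g\cap\{\nu_g>q\}$ are disjoint, and $\chi\ge\nu_g-q$ on each. Integrating over $y$, with $z=q/\omega\in[1,2Q]$, we obtain

$$\mathbb E[\chi\mathbf 1_B]\ge\frac{d\omega}{10}\int_0^{1/z}x\,\phi(z+x)\,dx\ge\frac{c\,d\omega\,\phi(z)}{z^2}\ge\frac{c'\omega}{Q}.$$

The last inequality uses $\phi(z)\ge z\,\mathbb P(Z>z)=z/(4d)$.

**Step 4: the wrong group is costly.** Given $\tau\le T$, the value $\theta_{\hat\imath}$ is a standard normal conditioned to be promising. It is conditionally independent of $(\nu,\tau,\hat g,\mathbf 1_B)$. Let

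$$\Omega=B\cap W\cap\{Q+7\alpha\le\theta_{\hat\imath}\le Q+8\alpha\}.$$

By (11), the last condition has conditional probability at least $cQ^{-49}$. Hence

$$\mathbb E[\chi\mathbf 1_\Omega]\ge c\,\omega Q^{-50}.\tag{15}$$

Let $U$ be the number of rounds after $\tau$ in which the learner plays $\hat\imath$ together with a child. We use two further oracles.

The first runs the learner inside the best group. It maps each new parent to an unused parent of that group, and each new child to an unused child of the image parent. For a child requested in group $g$, it reports the observed value minus $\max_{g'}\nu_{g'}-\nu_g$. The learner sees the correct law, and every play of a pair gains this nonnegative difference. Therefore

$$L\ge\mathbb E[\chi U\mathbf 1_\Omega].\tag{16}$$

The second oracle copies the learner, except that on $\Omega$ it switches after round $\tau$ with probability $\chi\le1$. If it switches, it tries $T_1$ new children of $\hat\imath$ and then repeats the best pair. Condition on $\gamma$ and on the history through round $\tau$. By (12), switching earns at least

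$$(T-\tau)\big(2Q-1+3\alpha-o(\alpha)\big).$$

On $\Omega$, the only overshoot so far comes from $\hat\imath$, and it is at most $8\alpha$. Playing $\hat\imath$ alone earns less than $2Q-1$. So continuing with the learner earns at most

$$(T-\tau)\big(2Q-1+o(\alpha)\big)+8\alpha\,\mathbb E[U\mid\gamma,\text{history}].$$

Since $T-\tau\ge T/2$, it follows that

$$L\ge\mathbb E\big[\chi\mathbf 1_\Omega\,(T\alpha-8\alpha U)\big].\tag{17}$$

Combining (15), (16) and (17) gives $(1+8\alpha)L\ge cT\alpha\omega Q^{-50}$. This proves (14).

**Step 5: removing the two conventions.** The variable $\theta_0$ is independent of all other parameters. It satisfies (13) with probability at least $c\alpha$. For every other value, the corresponding $L$ is nonnegative.

An oracle can observe $\theta_0$ in round one and then follow the optimal policy for that value, omitting its last round. This loses $O(Q)$ in expectation. So in the noiseless problem, for large $T$, every learner satisfies

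$$BR(T)-BR^*(T)\ge c\,d^{1/3}T^{2/3}Q^{-55}-O(Q)\ge\frac{2d^{1/3}T^{2/3}}{\log^{28}T}.$$

Now let $\sigma_2>0$. Noise cannot help the learner, since a noiseless learner could add it.

An oracle can run the optimal noiseless policy on the first observation of each item. This amounts to running it on $\theta'=\theta+\sigma_2\zeta$, with $\zeta$ a standard normal vector. Its expected regrets under $\theta$ and under $\theta'$ differ by at most $4T\sigma_2\mathbb E\|\zeta\|_\infty$. As $\sigma_2\to0$, the law of $(\gamma,\theta')$ converges in total variation to that of $(\gamma,\theta)$, with bounded second moments. So the regret of this oracle converges to the noiseless optimum. A sufficiently small $\sigma_2>0$ gives the first claim.

For the second claim, recall that $BR^*(T)\le CT\sqrt{\log T}$. For the stated $\varepsilon$ and large $T$, the term $\varepsilon BR^*(T)$ is at most half of

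$$\frac{d^{1/3}T^{2/3}}{\log^{28}T}=\frac{d}{\varepsilon^2\log^{86}T}.$$

This completes the proof. ∎

### B.3 Proof for Theorem 3

A subscript $t$ refers to the data before round $t$. Given these data, $A_t$ is independent of $\theta$ and has the same law as $A^*$. Using also $\mathbb E(Z-\beta)_+\le e^{-\beta^2/2}$, we get

$$BR(T)=\mathbb E\sum_t\sum_{i\in A^*}(\theta_i-\hat\mu_t(i))\le\beta\,\mathbb E\sum_t\sum_{i\in A_t}\hat\sigma_t(i)+\sqrt{\lambda+\sigma_1^2}.$$

By (3),

$$\hat\sigma_t(i)\le s_t(i)+\frac{u_t^2(i)}{2s_t(i)}=s_t(i)+\frac{w_t(i)^{3/2}}{2\sigma_1}\,x_i^\top\Gamma_tx_i.$$

We have $s_t(i)\le\min\{\sigma_1,\sigma/\sqrt{n_t(i)+1}\}$. By Cauchy–Schwarz, the first terms sum to at most $\min\{\sigma_1KT,2\sigma\sqrt{NKT}\}$.

For the second terms, let $t_i$ be the round in which item $i$ is first played. The matrices $\Gamma_t$ decrease, and

$$\sum_{n\ge0}(1+n\sigma_1^2/\sigma_2^2)^{-3/2}\le1+2\sigma_2^2/\sigma_1^2\le2\sigma^2/\sigma_1^2.$$

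So the second terms sum to at most $(\sigma^4/\sigma_1^3)\sum_tq_t$, where

$$q_t=\sigma^{-2}\sum_{i:\,t_i=t}x_i^\top\Gamma_tx_i\le K\lambda/\sigma^2.$$

For $X\succeq0$ we have $\det(I+X)\ge1+\operatorname{tr}X$. Hence (6) gives $\det V_{t+1}\ge(1+q_t)\det V_t$. Since $q\le(1+q)\log(1+q)$, it follows that $\sum_tq_t\le2(1+K\lambda/\sigma^2)\mathcal I$. Substituting proves the theorem. ∎

## Appendix C. Proof of Lemmas

### C.1 Proof for Lemma 1

Each warm-up round observes an item with $u_H(i)>u_*$. By the sentence after (6) and the matrix determinant lemma, this multiplies $\det V_H$ by at least $1+u_*^2/\sigma^2$. The other observations in that round do not decrease the determinant.

Since $u_*\le\sigma$, the quantity $\log\det V_H$ grows by at least $u_*^2/(2\sigma^2)$ per round. It starts at $0$ and never exceeds $2\mathcal I$. ∎

### C.2 Proof for Lemma 2

**Construction.** Call the processing of one item in line 3 a *query*. After step $T$, append further queries in a fixed order, each using a fresh real observation, until every synthetic count is at least $n_*$. These queries exist only in the analysis. The total number of queries is at most $KT+Nn_*$. Finally, draw the $\tilde\theta_i$ independently from $\mathcal N(\tilde\mu(i),s_{\tilde D}^2(i))$.

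Let $i_k$ and $\xi_k$ be the item and the innovation of query $k$. Let $\mathcal F_k$ be generated by $D_0$, $\tilde\gamma$, the seed of $\pi$, and $\xi_1,\dots,\xi_k$. This $\sigma$-field determines $R$ and $\tilde D$ after query $k$. It also determines $i_{k+1}$ and whether query $k+1$ is relayed.

Whether an observation is relayed is decided before it is made. We may therefore take the noise of relayed observations from an independent sequence of its own. The queries then do not depend on the observations made in audits or optimistic steps.

Also, $\tilde\gamma$ is independent of $\theta$ given $D_0$. Hence the law of $\theta$ given $\mathcal F_k$ is the posterior for $R$. It follows that $\xi_{k+1}$ is standard normal given $\mathcal F_k$, whether or not the query is relayed.

**Parts (a) and (b).** Consider a second experiment. It first draws $\tilde\theta$ from the posterior given $(D_0,\tilde\gamma)$. It then answers each query $i$ with $\tilde\theta_i$ plus independent $\mathcal N(0,\sigma_2^2)$ noise.

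In that experiment, each answer has conditional law $\mathcal N(\tilde\mu(i),s_{\tilde D}^2(i)+\sigma_2^2)$ given the earlier answers. At the end, $\tilde\theta$ has the product posterior. Our construction has the same successive conditional laws, so the joint laws agree. This proves (b).

Moreover, $(D_0,\tilde\gamma)$ has the law of $(D_0,\gamma)$, so $(\tilde\gamma,\tilde\theta)$ has the law of $(\gamma,\theta)$. Thus $\pi$ faces exactly model (2), which proves (a).

**Part (c).** Fix an item $j$. Let $\kappa\ge0$ be the first query index at which its synthetic count is at least $n_*$. This is a bounded stopping time. Up to $\kappa$, item $j$ has the same count in $R$ and in $\tilde D$.

For $k\le\kappa$, write $\hat\mu_k,\hat\sigma_k,\tilde\mu_k,s_k$ for the values of $\hat\mu_R(j),\hat\sigma_R(j),\tilde\mu(j),s_{\tilde D}(j)$ after query $k$. By (3), $\hat\sigma_k\ge s_k$. Gaussian updating gives predictable coefficients $c_k,\tilde c_k$ with

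$$\hat\mu_k-\hat\mu_{k-1}=c_k\xi_k,\qquad c_k^2=\hat\sigma_{k-1}^2-\hat\sigma_k^2,$$

$$\tilde\mu_k-\tilde\mu_{k-1}=\tilde c_k\xi_k,\qquad\tilde c_k^2=s_{k-1}^2-s_k^2.$$

If $i_k\ne j$, then $\tilde c_k=0$. If $i_k=j$, the query is relayed. In that case $c_k=\psi(\hat\sigma_{k-1}^2)$ and $\tilde c_k=\psi(s_{k-1}^2)$, where $\psi(y)=y/\sqrt{y+\sigma_2^2}$ is increasing, so $c_k\ge\tilde c_k\ge0$.

In both cases $(c_k-\tilde c_k)^2\le c_k^2-\tilde c_k^2$. The sum telescopes:

$$\sum_{k\le\kappa}(c_k-\tilde c_k)^2\le(\hat\sigma_0^2-s_0^2)-(\hat\sigma_\kappa^2-s_\kappa^2)\le u_{D_0}^2(j)\le u_*^2.\tag{18}$$

Now decompose

$$\theta_j-\tilde\theta_j=(\theta_j-\hat\mu_\kappa)+(\hat\mu_0-\tilde\mu_0)+\sum_{k\le\kappa}(c_k-\tilde c_k)\xi_k+(\tilde\mu_\kappa-\tilde\theta_j).$$

The first and last terms are conditionally centered normals, with variance at most $\sigma_2^2/n_*\le u_*^2$. The second equals $w_{D_0}(j)\,x_j^\top(\mathbb E[\gamma\mid D_0]-\tilde\gamma)$, which is centered normal with variance $u_{D_0}^2(j)\le u_*^2$. The third is sub-Gaussian with variance proxy $u_*^2$, by (18) and the exponential martingale.

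Each term therefore exceeds $\beta u_*$ in absolute value with probability at most $2e^{-\beta^2/2}$. A union bound over the four terms and the $N$ items proves (c). ∎

### C.3 Proof for Lemma 3

Condition on $\gamma$, so that the coordinates of $\theta$ are independent.

**A one-dimensional inequality.** For real $z$ and $0<y\le1/\beta$,

$$\mathbb P(|Z-z|\le y,\ |Z|\le\beta)\le25\beta y\,\mathbb P(Z>z).\tag{19}$$

To see this, suppose the left side is positive, and let $z_0$ maximize $\phi$ on $[z-y,z+y]\cap[-\beta,\beta]$. The left side is at most $2y\phi(z_0)$. Every point of $(z,z+1/\beta]$ is within $2/\beta$ of $z_0$, so the density there is at least $e^{-2-2/\beta^2}\phi(z_0)\ge e^{-5/2}\phi(z_0)$. Since $2e^{5/2}<25$, inequality (19) follows.

**Tied sets.** Call a set $J$ of items *$x$-tied* if two conditions hold:

- Some action with gap at most $x$ is disjoint from $J$.
- For each $j\in J$, some action with gap at most $x$ meets $J$ exactly in $\{j\}$.

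We claim that, for $x\le\eta$ and $m\ge1$,

$$\mathbb E\big[\mathbf 1_E\cdot\#\{x\text{-tied sets of size }m\}\big]\le(25K\beta x/\sigma_1)^m.\tag{20}$$

We need only consider sets $J$ for which actions with all these intersection patterns exist. For such a set, define

$$f_J=\max_{a\cap J=\emptyset}\theta(a),\qquad z_j=f_J-\max_{a\cap J=\{j\}}\theta(a\setminus\{j\})\quad(j\in J).$$

These quantities depend only on coordinates outside $J$. If $J$ is $x$-tied, then $|\theta_j-z_j|\le x$ for all $j\in J$.

Call $J$ *critical* if $\theta_j>z_j$ for all $j\in J$. Condition on the coordinates outside $J$, and apply (19) to each coordinate in $J$. This gives

$$\mathbb P(E,\ J\text{ is }x\text{-tied})\le(25\beta x/\sigma_1)^m\,\mathbb P(J\text{ is critical}).$$

It remains to show that every $\theta$ has at most $K^m$ critical sets of size $m$. Let $J$ be critical, and let $J'\subsetneq J$. Let $b(J')$ be the best action disjoint from $J'$, with ties broken in a fixed order.

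Pick $j\in J\setminus J'$. By criticality, some action meeting $J$ only in $j$ has value above $f_J$, and this action avoids $J'$. So $b(J')$ also has value above $f_J$. It must therefore contain an element of $J\setminus J'$.

Thus every critical set can be built from $\emptyset$ in $m$ moves, each of which adds to the current set $J'$ one of the at most $K$ elements of $b(J')$. This proves (20).

**Part (a).** Suppose two distinct actions have gap at most $x$. One of them contains an item $j$ that the other lacks, so $\{j\}$ is $x$-tied. Apply (20) with $m=1$.

**Part (b).** Let $m=\lceil\beta^2\rceil$, and suppose $|S|\ge M=150Km$. Put $S'=S\setminus A^*$. For each $j\in S'$, choose an action $a_j\ni j$ with gap at most $\eta$. Form a graph on $S'$ by joining $j$ to the other elements of $a_j\cap S'$.

The average degree is below $2K$, so at least half of the vertices have degree below $4K$. Choose $m$ pairwise nonadjacent vertices among these, one at a time. Each choice has at least $|S'|/2-4Km\ge70Km$ options. So there are at least $(70Km)^m/m!\ge(70K)^m$ independent sets of size $m$.

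Each of them is $\eta$-tied, as witnessed by $A^*$ and the actions $a_j$. By (20) and Markov's inequality,

$$\mathbb P(E,\ |S|\ge M)\le(25/70)^m\le e^{-\beta^2}.$$

This proves (b). ∎

### C.4 Proof for Lemma 4

For each $b\in\mathcal B$, fix an item $j(b)\in b$ with $s_{j(b)}>s_*$. Note that $j(b)\notin a$. Let $F_b\subseteq\mathbb R^N$ be the part of $F$ on which $b$ is the unique best action in $\mathcal B$. These sets partition $F$ up to a null set. Put $F_b'=F_b+r\,e_{j(b)}$.

The shift raises the value of $b$ by $r$, and that of any other action by at most $r$. So $b$ is still the unique best action in $\mathcal B$ on $F_b'$, and the sets $F_b'$ are disjoint. The value of $a$ is unchanged, so $\Delta_\vartheta(a)\ge r/2$ on $F_b'$.

On $F_b$, the standardized coordinate $j(b)$ has absolute value at most $\beta$, and the shift moves it by at most $1/\beta$. The density is therefore multiplied by at least $e^{-1-1/(2\beta^2)}\ge1/4$. Hence

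$$\mathbb E\,\Delta_\vartheta(a)\ge\frac r2\sum_{b\in\mathcal B}\mathbb P(F_b')\ge\frac r8\,\mathbb P(F).$$

This proves the lemma. ∎
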